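# A logarithmic law from loss flatness to compressed representations in convolutional networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In a fully connected network, the sharpness of a minimum bounds the sensitivity of the output to the input. Chen, Recanatesi and Shea-Brown use this fact to argue that sharpness measures compression, and they apply it to convolutional networks. We show that the inequality is false once weights are shared, and we determine what replaces it. Let $s$ bound the weight-normalized sharpness of a bias-free ReLU convolutional network that interpolates a training set of positive images. For almost every such training set, the largest sensitivity over all widths, depths and weights is $\exp(\Theta(s))$. Without weight sharing it is $O(s)$. The upper bound allows arbitrary kernels, strides and pooling. It also allows biases, with a constant that is exponential in depth and independent of width. The lower bound uses ordinary $3\times3$ layers of bounded norm, and an exponentially small change of one pixel reverses any training prediction. A bound with an architecture-dependent constant holds for transformers and recurrent networks as well.

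## 1 Introduction

Flat minima have long been associated with simple models (Hochreiter & Schmidhuber, 1997), but flatness has proved an unreliable guide to generalization (Dinh et al., 2017; Andriushchenko et al., 2023; Wen et al., 2023). Chen, Recanatesi & Shea-Brown (2026), abbreviated CRS below, propose that sharpness instead measures how strongly a network contracts a neighborhood of its input. Extending Ma & Ying (2021), they bound local sensitivity and local volume by sharpness and weight norms.

Their argument imitates a perturbation of the input by a perturbation of the first layer. A fully connected layer can always do this. A convolutional layer cannot, because changing a filter changes every position at once. CRS treat convolutions as ordinary linear layers, and their main experiments use VGG, LeNet and vision transformers. For these networks the argument does not apply, so it leaves open whether flatness constrains compression at all.

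This paper makes three contributions.

1. **A bound that survives weight sharing.** On slightly noisy data, normalized sharpness bounds the logarithm of sensitivity and of volume. One inequality covers all bias-free convolutional interpolants, whatever their width, depth and weights (Theorem 3.2).
2. **A matching lower bound.** Convolutional interpolants can have sensitivity exponential in their normalized sharpness (Theorem 3.3). This refutes the linear bounds and gives the exact order of growth (Corollary 3.4).
3. **A principle for general architectures.** At generic inputs, parameter gradients control input gradients in any fixed network built from the usual operations (Proposition 3.1).

**On the constants.** The constant in Theorem 3.2 is polynomial in the image size and appears in an exponent. The theorem identifies a growth law and is not a practical robustness certificate. The networks of Theorem 3.3 are constructed by hand, and we do not claim that SGD finds them.

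**Paper organization.** Section 2 explains why the existing argument fails. Section 3 states the results, and Section 4 interprets them. All proofs are in the appendices.

## 2 Background and setup

Let $f(x;\theta)\in\mathbb R^N$ be a network with input $x\in\mathbb R^M$, trained with quadratic loss on $(x_i,y_i)_{i\le n}$. For a block $W$ of parameters, set
$$S(W)=\frac1n\sum_i\|\nabla_Wf(x_i)\|_F^2 .$$
At an interpolating solution this is the trace of the corresponding block of the Hessian, and $S(\theta)$ is the sharpness. CRS measure compression by the maximum local sensitivity and the local volumetric ratio:
$$\mathrm{MLS}=\frac1n\sum_i\|\nabla_xf(x_i)\|_2,\qquad \mathrm{LVR}=\frac1n\sum_i\sqrt{\det\big(\nabla_xf(x_i)\nabla_xf(x_i)^\top\big)} .$$

Sharpness changes when adjacent layers are rescaled. We therefore use the **matrix-normalized sharpness** (Tsuzuku et al., 2020; CRS, Appendix F.1), with the analogous terms for biases, together with its one-sample version:
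$$S_{\rm matrix}=\sum_{l=1}^L\Big(\|W_l\|_2\,S(W_l)^{1/2}+\|b_l\|_2\,S(b_l)^{1/2}\Big),$$
$$T(x)=\sum_{l=1}^L\Big(\|W_l\|_2\|\nabla_{W_l}f(x)\|_F+\|b_l\|_2\|\nabla_{b_l}f(x)\|_F\Big).$$
They satisfy $\frac1n\sum_iT(x_i)\le S_{\rm matrix}$ and $T(x_i)\le\sqrt n\,S_{\rm matrix}$.

If the first layer is fully connected, its gradient for each output is an outer product with $x$. This gives the *linear stability* bound
$$\mathrm{MLS}\le\Big(\frac1n\sum_i\|x_i\|^{-2}\Big)^{1/2}\|W_1\|_2\,S(W_1)^{1/2}\le\Big(\frac1n\sum_i\|x_i\|^{-2}\Big)^{1/2}S_{\rm matrix}.\tag{1}$$

The gradient of a shared filter is a sum of outer products over positions, and the terms can cancel. For example, let $\sigma$ be the ReLU and take
$$f=a_1\sigma(wx_1)+a_2\sigma(wx_2),\qquad x=(1,1),\quad w=1,\quad a_1+a_2=1 .$$
Then $S(\theta)=3$, while $\|\nabla_xf\|\ge|a_1|$ is arbitrary. Here the large readout makes $S_{\rm matrix}$ large too. The harder question is whether all the layers together still control sensitivity.

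**Definition 2.1.** A feature map is a matrix $H$ whose rows are channels and whose columns are positions. A **layer type** consists of fixed matrices $A_1,\dots,A_K$ and a continuous map $\sigma$ on row vectors that agrees everywhere with one of finitely many linear maps. A layer of this type computes
$$Z_l=\sum_kW_{l,k}H_{l-1}A_k+b_l\mathbf 1^\top,\qquad H_l=\sigma(Z_l)\ \text{ row by row},$$
with weight matrix $W_l=[W_{l,1},\dots,W_{l,K}]$. The numbers of channels are unrestricted. The last layer has one position and $\sigma=\mathrm{id}$.

This covers convolutions with any stride and padding, graph convolutions and fully connected layers. The map $\sigma$ may combine ReLU or leaky ReLU with max or average pooling. At a kink, derivatives mean those given by backpropagation through any linear piece valid there.

**Earlier work.** Miyagawa (2026) proves a symmetry-invariant analogue of (1), again from a factorization through the first layer. Hahn & Rofin (2024) relate sharpness to Boolean sensitivity for transformers in the limit of long inputs. Neither gives a bound uniform over convolutional networks.

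Our upper bounds follow the method of Yomdin's (1983) quantitative Sard theorem. For one fixed function, their qualitative content is that of the Verdier and strict Thom conditions in stratification theory (Kurdyka & Parusiński, 1994; Loi, 1998). The new points are uniformity in width, the exact rate in depth and sharpness, and the matching construction. We also borrow Strassen's (1973) degree bound and a Carathéodory reduction of width similar to that of Jacot et al. (2022). The construction uses the fact that zero padding reveals position (Islam et al., 2020), and its cancellations resemble chopper stabilization in analog circuits.

## 3 From flatness to compression under weight sharing

**Key assumption.** A random input is **$\rho$-smooth** if each coordinate, given the others, has density at most $\rho$. Any image plus independent Gaussian noise of standard deviation $\tau$ is $1/\tau$-smooth. The weights may depend on the noisy data in any way.

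### 3.1 Sharpness bounds sensitivity in every fixed architecture

Suppose an interpolant is much more sensitive to its input than to its weights. When the input moves, the weights must move quickly to maintain interpolation. A bounded curve of bounded complexity cannot move quickly for long, so this can happen only at few inputs.

The natural setting for this argument is a function definable in an o-minimal structure. This includes every finite network built from arithmetic, ReLU, tanh, softmax and normalization (Wilkie, 1996).

**Proposition 3.1.** *For every definable $f$ there is a constant $C_f$ with the following property. Fix $y$, $R>0$ and $\delta>0$, and let $x$ be $\rho$-smooth. With probability at least $1-\delta$,*
$$\|\nabla_xf(x;\theta)\|_F\le\frac{C_fR\rho}{\delta}\,\|\nabla_\theta f(x;\theta)\|_F$$
*for all $\theta$ such that $\|\theta\|_\infty\le R$, $f(x;\theta)=y$, and $f$ is differentiable at $(x,\theta)$.*

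The proof is in Appendix A.

### 3.2 Sharpness bounds log sensitivity at every width and depth

The constant $C_f$ depends on the size of the network. The main upper bound removes the dependence on width and on $R$, and in the bias-free case on depth as well.

**Theorem 3.2.** *Fix an input shape and a finite family $\mathcal F$ of layer types. There is a constant $C$ such that, if $x_1,\dots,x_n$ are each $\rho$-smooth, then with probability at least $1-\delta$ the following hold simultaneously for all networks built from $\mathcal F$.*

*(a) Every network of depth $L$ satisfies $\|\nabla_xf(x_i)\|_F\le\frac{n\rho}\delta e^{CL}\,T(x_i)$ for all $i$. Hence*
$$\mathrm{MLS}\le\frac{n\rho}\delta\,e^{CL}\,S_{\rm matrix}.$$

*(b) Every bias-free network that interpolates labels of unit norm satisfies*
$$\log\mathrm{MLS}\le C\,S_{\rm matrix}+\log\frac{n\rho}{\delta},\qquad \frac1N\log\mathrm{LVR}\le C\,S_{\rm matrix}+\log\frac{n^{3/2}\rho}{\delta}.$$

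The proof, in Appendix B, has three ingredients. First, the argument of Section 3.1 has a quantitative form for polynomials that needs no bound on the weights. Second, the derivatives of any network at one input are reproduced by a network of bounded width with frozen gates. Third, each layer of a bias-free interpolant contributes at least a fixed amount to $S_{\rm matrix}$, so sharpness bounds depth.

### 3.3 The logarithm cannot be removed

A **plain CNN** consists of bias-free $3\times3$ ReLU convolutions with stride one and zero padding, followed by a linear readout. We consider one-channel images with positive pixels, $h\ge3$ rows and $w\ge256$ columns.

**Theorem 3.3.** *Let $x_1,\dots,x_n$ be such images, with pairwise distinct ratios $x_i(h-1,1)/x_i(h,1)$, and let $y_i\in\{\pm1\}$. For every large $k$ there is an interpolating plain CNN, smooth near every $(x_i,\theta)$, with*
$$L=4k+O(1),\qquad\max_l\|W_l\|_2=O(1),\qquad S(\theta)=O(k),\qquad S_{\rm matrix}\le9k+O(1),$$
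*and with $\|\nabla_xf(x_i)\|=\Omega(2^k)$ for every $i$. Each training prediction changes sign when one pixel is changed by $O(2^{-k})$. The implied constants depend only on the training set.*

Thus both bounds on MLS in (1) fail by an exponential factor. In particular, Proposition 3.8 of CRS and their matrix-normalized bound do not extend to convolutions. The exponential dependence on depth in Theorem 3.2(a) is also necessary.

The construction, in Appendix C, multiplies pixels by large integers and subtracts nearly equal products. Each integer is the number of open paths through a pattern of ReLU gates. No weight stores it, so small changes of the weights cannot alter it.

**Corollary 3.4.** *Let $\Psi(s)$ be the supremum of MLS over all interpolating plain CNNs with $S_{\rm matrix}\le s$. For almost every tuple of positive images of the above size, and all labels in $\{\pm1\}$,*
$$\frac{\log2}9\le\liminf_{s\to\infty}\frac{\log\Psi(s)}s\le\limsup_{s\to\infty}\frac{\log\Psi(s)}s\le C,$$
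*where $C$ depends only on the image size.*

*Proof.* The ratios in Theorem 3.3 are distinct almost everywhere, which gives the lower bound. For the upper bound, cover the space of tuples by countably many unit cubes. Apply Theorem 3.2(b) to the uniform distribution on each cube, and let $\delta\to0$. ∎

### 3.4 The roles of noise and biases

Part (b) of Theorem 3.2 is false with biases, and part (a) is false without noise.

**Proposition 3.5.** *Take one image as in Section 3.3, with label $\pm1$, and give the plain CNN an output bias. There are interpolants with $S_{\rm matrix}\le2$ and arbitrarily large MLS. If the pixels are rational, the depth can be held fixed.*

The proof is in Appendix D.

## 4 Discussion: what sharpness measures

A network with sensitivity $2^k$ responds to the $k$-th binary digit of its input. By (1), a fully connected network pays normalized sharpness of order $2^k$ for this. By Corollary 3.4, the least that a convolutional network must pay is of order $k$. Sharpness therefore does constrain compression in convolutional networks, as CRS proposed, but it constrains the number of digits resolved.

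This changes how their experiments should be read. They observe sensitivity tracking sharpness closely during the training of VGG networks. No worst-case inequality over convolutional networks can account for so close a relation, since Theorem 3.3 applies to almost every training set. An explanation must use properties of the minima that training selects.

The results concern derivatives at training points and give no generalization guarantee. Two questions remain open: the best dependence of $C$ on the image size, and the exact law for residual and attention layers, where we prove only Proposition 3.1.

## 5 Summary and Conclusion

Weight sharing allows parameter gradients to cancel across positions, which invalidates the linear bound from flatness to sensitivity. On generic data the possible cancellation is limited, independently of width. For bias-free convolutional interpolants, the worst sensitivity is exponential in normalized sharpness, and this order is exact.

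## A Proof of Proposition 3.1

We use two standard facts (van den Dries, 1998).

- A definable family of nonempty sets has a definable selection.
- For a definable family of maps from subsets of $\mathbb R$ to $\mathbb R^p$, there is a number $D$ such that each domain splits into at most $D$ points and open intervals, and on each interval the map is $C^1$ with monotone coordinates.

Fix an output coordinate $o$ and an input coordinate $j$, and put $F(t,\theta)=f_o(x+te_j;\theta)$. Let $E$ be the set of $t$ for which some $\theta\in[-R,R]^p$ satisfies
$$F(t,\theta)=y_o,\qquad\|\nabla_\theta F\|<\varepsilon|\partial_tF|,$$
with $F$ differentiable at $(t,\theta)$. Select such a $\theta(t)$, definably in $(t,x,y,R,\varepsilon)$.

On each interval of the splitting, differentiating $F(t,\theta(t))=y_o$ gives $\|\theta'(t)\|>1/\varepsilon$. By monotonicity, the curve has length at most $2Rp$ there. Hence $|E|\le2RpD\varepsilon$.

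By $\rho$-smoothness and a union bound over $(o,j)$, with probability at least $1-2MN\rho RpD\varepsilon$ every admissible $\theta$ satisfies $|\partial_jf_o|\le\|\nabla_\theta f_o\|/\varepsilon$ for all $o$ and $j$. Choose $\varepsilon$ to make the failure probability $\delta$, and sum the squares. ∎

## B Proof of Theorem 3.2

We measure an arithmetic circuit by its number of multiplications, with affine operations free. We use three classical results.

- If $\mu$ multiplications compute a polynomial, then $3\mu$ compute it together with all its first partial derivatives (Baur & Strassen, 1983).
- The degrees of the irreducible components of a complex affine variety sum to at most the product of the degrees of its defining equations (Bézout's inequality; Heintz, 1983).
- An affine image in $\mathbb C^2$ of an irreducible curve of degree $e$ lies in a plane curve of degree at most $e$.

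### B.1 Algebraic functions rarely have a large logarithmic derivative

**Lemma B.1.** *Let $\Phi(t,z)$ be a nonzero real polynomial of degree at most $D$, where $D\ge2$, and let $\lambda>0$. Consider the points $t_0$ near which some $C^1$ function $z$ satisfies $\Phi(t,z(t))\equiv0$ and $|z'(t_0)|>\lambda|z(t_0)|$. They form a set of measure $O(D^7/\lambda)$.*

*Proof.* Distinct irreducible factors have finitely many common zeros. So it suffices to prove the bound $O(D^6/\lambda)$ for irreducible $\Phi$. We may assume that $\Phi$ involves $z$ and is not a multiple of $z$. We may also assume that it divides neither of $\Phi_t\pm\lambda z\Phi_z$, since otherwise $|z'|=\lambda|z|$ wherever $\Phi_z\neq0$.

Write $\Phi=\sum_jp_j(t)z^j$. Remove the zeros of the leading coefficient. Remove also the $t$-coordinates of the common zeros of $\Phi$ with each of $z$, $\Phi_z$ and $\Phi_t\pm\lambda z\Phi_z$. By Bézout's inequality, $O(D^2)$ intervals remain. On each, the real roots form smooth nonvanishing branches, and along each branch $|z'|-\lambda|z|$ has constant sign.

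It remains to show that an interval $I$ carrying a branch with $|z'/z|>\lambda$ has length $O(D^4/\lambda)$. For $i<j$ with $p_i,p_j\not\equiv0$, put
$$\psi_{ij}=\log\left|\frac{p_jz^j}{p_iz^i}\right|,\qquad\psi_{ij}'=(j-i)\frac{z'}z+\frac{p_j'}{p_j}-\frac{p_i'}{p_i}.$$
The terms $p_jz^j$ sum to zero, so the two largest in absolute value differ by a factor of at most $D$. Thus almost every $t\in I$ has $|\psi_{ij}(t)|\le\log D$ for some pair.

Fix a pair. Delete the intervals of radius $4D/\lambda$ around the real parts of the roots of $p_ip_j$. Their total length is at most $16D^2/\lambda$. On the at most $2D+1$ remaining intervals, $|p_i'/p_i|$ and $|p_j'/p_j|$ are at most $\lambda/4$, so $|\psi_{ij}'|\ge\lambda/2$. Each of these intervals therefore meets $\{|\psi_{ij}|\le\log D\}$ in length at most $4\log D/\lambda$. Summing over the $O(D^2)$ pairs gives $|I|=O(D^4/\lambda)$. ∎

### B.2 A Sard lemma without a bound on the weights

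**Lemma B.2.** *Let the polynomial $F(t,\theta_1,\dots,\theta_p)$ be computed with at most $\mu$ multiplications, where $\mu\ge p\ge1$. Let $E$ be the set of $t$ for which some $\theta\in\mathbb R^p$ satisfies*
$$U(t,\theta):=(\partial_tF)^2-\lambda^2\Big(F^2+\sum_j\theta_j^2(\partial_{\theta_j}F)^2\Big)>0 .$$
*Then $|E|\le2^{O(\mu)}/\lambda$, with an absolute implied constant.*

*Proof.* **A curve of witnesses.** Choose a power of two $d=2^{O(\mu)}$ with $2d>\deg U$, and put $B(\theta)=(1+\|\theta\|^2)^d$. The open sets
$$E_\eta=\{t:\ U(t,\theta)>2\eta B(\theta)\text{ for some }\theta\}$$
increase to $E$ as $\eta\downarrow0$. It is enough to bound $|E_\eta|$ uniformly in $\eta$.

Let $V=U-\eta B$. By Sard's theorem, the map $\nabla_\theta V:\mathbb R^{1+p}\to\mathbb R^p$ has a regular value $u$ with $\|u\|\le\eta$. Then $\mathcal C=\{\nabla_\theta V=u\}$ is a smooth curve. Since $|u\cdot\theta|\le\eta B$,
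$$U-2\eta B\le V-u\cdot\theta\le U .$$
For $t\in E_\eta$, the middle expression is positive somewhere and tends to $-\infty$ as $\|\theta\|\to\infty$. Its maximizer gives a point of $\mathcal C$ above $t$ at which $U>0$.

**The degree of the curve.** By repeated squaring and two applications of Baur–Strassen, one circuit with $\mu'=O(\mu)$ multiplications computes $F$ and $\nabla_\theta V$. Introduce a variable and a quadratic equation for each multiplication. In the enlarged space, $t$, $\theta_j$, $F$ and $\nabla_\theta V$ are all affine functions.

The complex variety given by these equations and $\nabla_\theta V=u$ has total degree at most $D=2^{\mu'}$. Since $u$ is a regular value, $\mathcal C$ lifts into its one-dimensional components. Project these components to the plane. For each $z\in\{F,\theta_1,\dots,\theta_p\}$ we obtain a nonzero polynomial $\Phi_z$ of degree at most $D$ with $\Phi_z(t,z)=0$ on $\mathcal C$. Taking its real or imaginary part, we may assume it is real.

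**The measure bound.** Put $\lambda'=\lambda/\sqrt{p+1}$. Discard the critical values of the projection $\mathcal C\to\mathbb R$, which form a null set. Discard also the $p+1$ sets given by Lemma B.1 with parameter $\lambda'$. The total measure discarded is $2^{O(\mu)}/\lambda$.

Suppose some $t\in E_\eta$ remains. Near its witness, $\mathcal C$ is a graph $\theta(t)$, and at the witness
$$|\partial_tF|\le\Big|\frac d{dt}F(t,\theta(t))\Big|+\sum_j|\theta_j'|\,|\partial_{\theta_j}F|\le\lambda'\Big(|F|+\sum_j|\theta_j\,\partial_{\theta_j}F|\Big).$$
Cauchy–Schwarz now gives $U\le0$, a contradiction. ∎

### B.3 Reduction to bounded width

A **frozen network** replaces $\sigma$, separately in each channel, by one of its linear pieces. The pieces need not be valid at the input. The value and derivatives of a network at $x$ are those of a frozen network. Let $P$ bound the numbers of positions in $\mathcal F$, and let $K$ bound the numbers of matrices $A_k$.

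**Lemma B.3.** *Fix a frozen network with scalar output, an input $x$ and a direction $v$. There is a frozen network with the same layer types and $m_*=((K+5)P+1)^2$ channels in every hidden layer that has the same $f(x)$ and $\partial_vf(x)$, and no larger $T(x)$.*

*Proof.* Let dots denote derivatives in the input direction $v$. Put $\Delta_l=\partial f/\partial Z_l$ and $\Gamma_{l,k}=W_{l+1,k}^\top\Delta_{l+1}$. For each hidden layer, form the matrix
$$\Xi_l=[\,Z_l,\ \dot Z_l,\ H_l,\ \dot H_l,\ \Delta_l,\ b_l,\ \Gamma_{l,1},\dots,\Gamma_{l,K}\,],$$
which has one row per channel and at most $(K+5)P+1$ columns.

Within a row, the frozen piece determines $H_l$ and $\dot H_l$ linearly from $Z_l$ and $\dot Z_l$. Together with the matrices $A_k$ of the next layer, it also determines $\Delta_l$ linearly from the $\Gamma_{l,k}$. These *row relations* survive rescaling the row.

The Gram matrix $\Xi_l^\top\Xi_l$ is a sum of rank-one matrices, one per row. By Carathéodory's theorem for cones, at most $m_*$ suitably rescaled rows form a matrix $\tilde\Xi_l$ with the same Gram matrix. Keep their frozen pieces, and pad with zero rows. Equality of the Gram matrices implies that $O_l=\tilde\Xi_l\Xi_l^+$ satisfies
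$$O_l\Xi_l=\tilde\Xi_l,\qquad O_l^\top\tilde\Xi_l=\Xi_l,\qquad\|O_l\|_2\le1 .$$

Let $O_0$ and $O_L$ be identities. Define $\tilde W_{l,k}=O_lW_{l,k}O_{l-1}^\top$ and $\tilde b_l=O_lb_l$. Then
$$\sum_k\tilde W_{l,k}\tilde H_{l-1}A_k+\tilde b_l\mathbf1^\top=\tilde Z_l,\qquad\tilde W_{l+1,k}^\top\tilde\Delta_{l+1}=\tilde\Gamma_{l,k}.$$
The first identity also holds for the dotted blocks, without the bias. By the row relations and induction in both directions, the blocks of $\tilde\Xi_l$ are the forward, tangent and backward signals of the new network. So $f$ and $\partial_vf$ are unchanged.

The gradients are $\nabla_{W_{l,k}}f=\Delta_l(H_{l-1}A_k)^\top$ and $\nabla_{b_l}f=\Delta_l\mathbf1$. Their norms depend only on the Gram matrices and are unchanged. The norms of $W_l$ and $b_l$ have not increased. ∎

### B.4 Completion of the proof

**Part (a).** Let $\mathcal B(L,j,\lambda)$ be the open set of inputs at which some scalar frozen network of depth $L$ has $|\partial_jf|>\sqrt2\,\lambda T$. By Lemma B.3, we may take its hidden width to be $m_*$.

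If each $\sigma$ has at most $G$ pieces, there are at most $(|\mathcal F|G^{m_*})^L$ choices of layer types and pieces. For each choice and each line in direction $e_j$, the output is a polynomial $F(t,\theta)$ with $O(L)$ parameters and multiplications.

The output is linear in the parameters of the last layer, so $|F|\le T$. Matrix entries are bounded by the spectral norm, so $\sum_r\theta_r^2(\partial_{\theta_r}F)^2\le T^2$. By Lemma B.2, the line meets $\mathcal B(L,j,\lambda)$ in measure at most $e^{C_1L}/\lambda$. Here $C_1$ is polynomial in $M$, $P$, $K$, $\log G$ and $\log|\mathcal F|$. Consequently
$$\Pr\big(x_i\in\mathcal B(L,j,\lambda)\big)\le\rho\,e^{C_1L}/\lambda .$$

Take $\lambda_L=2^Le^{C_1L}nM\rho/\delta$ and a union bound over $i$, $j$ and $L$. With probability at least $1-\delta$, every scalar network satisfies $\|\nabla_xf(x_i)\|\le\sqrt{2M}\,\lambda_LT(x_i)$ for all $i$.

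For vector outputs, apply this to each coordinate $f_o$. Minkowski's inequality gives $(\sum_oT_o^2)^{1/2}\le T$, where $T_o$ is the quantity $T$ for $f_o$. This proves (a).

**Part (b).** A bias-free frozen network is linear in each $W_l$, so $f_o=\langle W_l,\nabla_{W_l}f_o\rangle$. This gradient has rank at most $P$, so its nuclear norm is at most $\sqrt P$ times its Frobenius norm. Hence
$$1=\|f(x_i)\|\le\sqrt P\,\|W_l\|_2\,\|\nabla_{W_l}f(x_i)\|_F$$
for all $i$ and $l$, which gives $L\le\sqrt P\,S_{\rm matrix}$. Insert this in (a), use $s\le e^s$, and enlarge $C$. For LVR, use in addition $\sqrt{\det JJ^\top}\le\|J\|_F^N$ and $T(x_i)\le\sqrt n\,S_{\rm matrix}$. ∎

## C Proof of Theorem 3.3

Rows are numbered from the top. The *window* of a unit is its $3\times3$ input patch across all channels. Until Section C.5 we use the convention $\sigma'(0)=0$. Implied constants are independent of $k$.

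One **data channel** performs the computation in row 1. The other channels only decide which data units are active.

### C.1 Codes and masks

Order the samples so that the ratios $t_i=x_i(h-1,1)/x_i(h,1)$ increase, and choose thresholds $\tau_1<t_1<\tau_2<t_2<\cdots<\tau_n<t_n$. The first layer has channels
$$\sigma\big(x_{\rm up}-\tau_mx_{\rm center}-Bx_{\rm down}-Bx_{\rm left}\big),\qquad m=1,\dots,n.$$
For large $B$, their preactivations on the training images are negative except at the bottom-left corner. At that corner, their values on the $n$ images form an invertible triangular matrix. The second layer can therefore form, for each $i$, a channel whose preactivation at the corner is $1$ on $x_i$ and $-1$ on the other images.

Copying, shifting and scaling for $O(1)$ more layers produces a **code channel** for every sample $i$ and every site $q$ in rows $3,\dots,h$. At layer $l$, it equals $\Lambda2^l$ at $q$ on input $x_i$. It is zero at all other sites and on all other training images. All of this takes place in rows $3,\dots,h$. Later layers maintain the codes by doubling them.

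Let $J\subset[3,253]$ be a set of columns of equal parity, possibly depending on the sample. To **keep $J$ at layer $l$**, we use a mask channel at layer $l-1$.

- The mask copies codes from row 3 to row 2, with weight $\gamma$, at exactly the columns whose distance from $J$ is at least 2.
- The data filter at layer $l$ has weight $-\gamma$ on the three lower taps of the mask.

Choose $\gamma>0$ so that these connections have total Frobenius norm at most 1 in any layer. The excitatory input to the data channel will at most double from layer to layer. So a large constant $\Lambda$ makes the preactivation strictly negative at every row-1 data unit that sees the mask.

The units in $J$ see no mask. Every other unit in row 1 sees it, unless both of its neighbors lie in $J$.

### C.2 The data channel

Take the 14 sites of row 1 in columns $11,29,\dots,245$. Group them into consecutive pairs $(p_j,p_j')$ with $p_j'=p_j+18$, for $j=1,\dots,7$.

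**Isolation.** While the codes are being built, the data channel copies the image. One more copying layer keeps only the 14 sites. In this layer, large negative weights from the codes also switch off rows $2,\dots,h$. These rows remain zero afterwards.

The next two stages use the horizontal filter $(1,0,1)$, and the parity of $J$ alternates. A unit between two kept columns then has zero preactivation, so only kept units can be active.

**Multiplication.** Around each of the 14 sites, keep sets of offsets that are symmetric about the site. We list the nonnegative offsets. Let $\xi$ be the pixel value at the site.

First keep $\{1\}$, $\{2\}$ and $\{3\}$ in turn. Offset 3 now holds $\xi$, and offset 7 holds $A=0$. For a digit $d\in\{0,1\}$, apply the following four layers.

| Kept offsets | Values at those offsets |
|---|---|
| $2,\ 8$, and also $4$ if $d=1$ | $\xi,\ A$, and $\xi$ at offset 4 if kept |
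| $1,\ 5,\ 7$ | $\xi,\ d\xi,\ A$ |
| $2,\ 6,\ 8$ | $\xi,\ A+d\xi,\ A$ |
| $3,\ 7$ | $\xi,\ 2A+d\xi$ |

Repeating this for the binary digits of an integer $r$, most significant first, gives $A=r\xi$. Then keep $\{6\},\{5\},\dots,\{0\}$, which leaves $2r\xi$ at the original site. The integer may depend on the site and the sample, and leading zeros equalize the number of rounds. Offsets never exceed 8, so different sites do not interact. Write the results as
$$u_j=2r_j\,x(p_j),\qquad v_j=2r_j'\,x(p_j').$$

**Transport.** For $m=1,\dots,8$, keep the columns $p_j+m$ and $p_j'-m$. This brings $u_j$ and $v_j$ to distance 2.

**Comparison.** Apply the filter $(1+\epsilon,0,-1)$ and keep the seven columns $p_j+9$. The preactivations there are
$$z_j=(1+\epsilon)u_j-v_j .$$
This layer also has $n$ auxiliary channels, obtained from the codes with bounded weights. The $i$-th equals a large constant on row 2 for input $x_i$, and is zero otherwise.

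**Readout.** The last convolution has $n$ channels. Channel $i$ copies the data and is inhibited by every auxiliary channel except the $i$-th. On input $x_i$, the only nonzero features are therefore the seven values $z_j$ in channel $i$. So $f(x_i)=\sum_ja_jz_j$, with readout weights $a_j$ that can be chosen separately for each sample.

### C.3 Choice of the numbers

Let $\beta$ be twice the largest training pixel. Put $Q=2^k\ge2\beta$ and $\epsilon=2\beta/Q$. Fix a sample $x=x_i$, and let $\pi(p)$ be its $3\times3$ patch at $p$. Choose a nonzero $a\in\mathbb R^7$ with
$$\sum_ja_j=0,\qquad\sum_ja_j\left(\frac{\pi(p_j)}{x(p_j)}-\frac{\pi(p_j')}{x(p_j')}\right)=0 .\tag{2}$$
The three padding entries and the central entry of the second equation vanish identically. So (2) imposes at most six linear conditions, and such an $a$ exists. Normalize it so that $a_{j_*}=\max_j|a_j|=1$ for some $j_*$.

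Choose the integers so that $u_{j_*}\in[Q+24\beta,Q+25\beta)$, and so that all other $u_j$ and all $v_j$ lie in $[Q,Q+\beta)$. They have at most $k+O(1)$ digits, which gives $L=4k+O(1)$.

Then $\beta<z_j<4\beta$ for $j\ne j_*$, and $25\beta<z_{j_*}=O(1)$. Hence $\beta\le\sum_ja_jz_j=O(1)$. Rescale $a$ by a factor of magnitude $\Theta(1)$ so that $f(x_i)=y_i$.

The input derivatives are
$$\frac{\partial f}{\partial x(p_j)}=2(1+\epsilon)a_jr_j=\frac{Qa_j}{x(p_j)}+O(1),\qquad\frac{\partial f}{\partial x(p_j')}=-2a_jr_j'=-\frac{Qa_j}{x(p_j')}+O(1).\tag{3}$$
Thus $\|\nabla_xf\|=\Omega(Q)$.

Before the rescaling, some $a_j$ is at most $-1/6$, because the coefficients sum to zero. Increasing $x(p_j)$ by a sufficiently large constant times $1/Q$ therefore reverses the sign of $f$. The codes do not depend on row 1. The inhibited units stay off if $\Lambda$ and the auxiliary constant are large enough.

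### C.4 Parameter gradients

The gradient with respect to a channel's filter is $\sum_q\Delta_q\cdot\mathrm{window}_q$, where $\Delta_q$ is the derivative of $f$ with respect to the preactivation at $q$.

No code, mask or auxiliary unit reaches the output along a path of active units with nonzero weights. The same holds for the channels that build the codes. All their filters therefore have zero gradient.

In the data channel, $\Delta$ is supported on active units of row 1. Up to and including the comparison layer, the windows of these units contain no activity from other channels. It remains to examine the data taps.

- **Isolation.** Here $\Delta$ is given by (3) and the windows are image patches. By (2), the term of order $Q$ cancels and the gradient is $O(1)$.
- **Multiplication.** Taps outside row 1 see only zeros, and the central tap sees zero by parity. Around each site, both the activities and $\Delta$ are mirror symmetric, so the left and right taps have equal derivatives. Their sum is $\langle W_l,\nabla_{W_l}f\rangle=f=\pm1$. The gradient has norm exactly $1/\sqrt2$.
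- **Transport and comparison.** The only possibly nonzero derivatives are bounded multiples of $\sum_ja_ju_j$ and $\sum_ja_jv_j$. Both are $O(1)$, since $\sum_ja_j=0$ and $u_j,v_j=Q+O(1)$.
- **Last convolution and readout.** The relevant windows, the final features and the $a_j$ are $O(1)$. So are the gradients.

In a multiplication layer, the data filter and the doubling of the codes form a block-diagonal matrix of norm 2. The mask connections add at most 1, so $\|W_l\|_2\le3$. There are $O(1)$ other layers, each of norm $O(1)$. Therefore $S(\theta)=O(k)$ and
$$S_{\rm matrix}\le\frac3{\sqrt2}\cdot4k+O(1)\le9k+O(1).$$

### C.5 Moving off the kinks

On the training images, no zero preactivation in the construction arises from cancellation. In each case, every term has either zero weight or zero activity.

Subtract a small $\nu>0$ from every convolutional weight, and argue by induction over the layers. Nonzero preactivations keep their signs. A zero preactivation becomes $-\nu$ times the total activity in its window. It is therefore strictly negative, unless all its inputs are inactive. In that case the inputs vanish identically near $(x_i,\theta)$ by induction, and so does the unit.

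The perturbed network is thus polynomial near each $(x_i,\theta)$ and has the same active units. As $\nu\to0$, its values and gradients converge to those computed above. Rescale the readout of each channel by a factor tending to 1 to restore interpolation. For small enough $\nu$, all the estimates and sign reversals persist. ∎

## D Proof of Proposition 3.5

Take the network of Theorem 3.3. Multiply its readout by $2^{-k/2}$ and add the output bias $y(1-2^{-k/2})$. The result interpolates, with $S_{\rm matrix}\le1+O(k2^{-k/2})$ and $\mathrm{MLS}=\Omega(2^{k/2})$.

Now suppose the pixels are rational. Fix $Q>0$ so that $Q/(2x(p))$ is an integer at all 14 sites, and arrange $u_j=v_j=Q$ exactly. This fixes the depth. Omit the auxiliary channels and the last convolution, and treat $\epsilon\in(0,1)$ as a free parameter. Use the readout $\epsilon^{-1/2}a$, with $a\neq0$ satisfying (2), and the output bias $y$.

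Every $z_j$ equals $\epsilon Q$, so the network interpolates. By Section C.4, the gradients in the multiplication, transport and comparison layers vanish. By (2), those in the isolation layers are $O(\epsilon^{1/2})$. The readout contributes $\epsilon^{-1/2}\|a\|\,\|z\|=O(\epsilon^{1/2})$ to $S_{\rm matrix}$, and the bias contributes 1.

Hence $S_{\rm matrix}=1+O(\epsilon^{1/2})$, while $\mathrm{MLS}=\Omega(\epsilon^{-1/2})$. Apply the perturbation of Section C.5, adjust the bias to restore interpolation, and let $\epsilon\to0$. ∎
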